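\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\id}{\mathit{id}}
\newcommand{\di}{\mathit{di}}
\newcommand{\cpi}{\overline{\pi}}
\newcommand{\cv}{{}^{-1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lepath}{\leq^{\mathrm{path}}}
\newcommand{\lebool}{\leq^{\mathrm{bool}}}
\newcommand{\strong}{\not\leq^{\mathrm{bool}}_{\mathrm{strong}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\DeclareMathOperator{\adom}{adom}

\begin{document}

\title{Relative Expressive Power of Navigational\\
Graph Query Languages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
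Navigational query languages for graphs arise from union, composition
and identity by adding some of six features: diversity, converse,
intersection, difference, projection and coprojection. Fletcher et
al.\ determined which of these languages subsume which, for path
queries and for boolean queries expressed by nonemptiness. We give a
short, self-contained proof of both classifications. The two computer
verifications in the original proof are replaced by three sumset
computations modulo~13, and its homomorphism argument by a pigeonhole
argument on a seven-node graph. The proof also shows that every boolean
separation between these languages is witnessed by a single pair of
graphs, each with one edge label and at most 13 nodes.
\end{abstract}

\section{Introduction}

A graph can be queried by combining its edge relations with the
operators of Tarski's calculus of relations \cite{tarski}. A given
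query language usually offers only some of these operators, which
raises the question of what each of them contributes. Fletcher,
Gyssens, Leinders, Surinx, Van den Bussche, Van Gucht, Vansummeren and
Wu \cite{fletcher} answered it for all languages that contain union,
composition and identity, together with any selection of diversity,
converse, intersection, difference, projection and coprojection. For
\emph{path queries}, which return a binary relation, the only
inclusions are those explained by a few familiar identities. For
\emph{boolean queries}, which ask whether that relation is nonempty,
there is exactly one more source of inclusions: in the absence of
intersection, converse can be traded for projection.

The purpose of this paper is to give a simpler proof of this
classification, that is, of Theorems 5.2 and 6.1 of \cite{fletcher}.
They appear below as Theorems \ref{thm:path} and~\ref{thm:bool}. As in
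the original, the inclusions hold over all graphs and all label sets,
and the separations hold over finite graphs with one label. No result
of \cite{fletcher} is assumed.

The simplification is concentrated in four places.
\begin{enumerate}
\item To show that converse cannot be removed from the full calculus,
Fletcher et al.\ enumerate 128 relations by machine for path queries,
and run a bisimulation check by machine for boolean queries. We split
the nonzero residues modulo 13 into two sets $A$ and $B$ such that
$A+A$, $A+B$ and $B+B$ each contain all residues. Without converse,
the roles of $A$ and $B$ are then interchangeable. This one example
gives both results and is checked in a few lines.
\item To show that converse and diversity cannot replace projection,
they use containment of conjunctive queries and the rigidity of a
34-node pattern. We use only that a walk constrains each of its
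positions twice, whereas projections can constrain a node three times.
\item Their elimination of converse is a simultaneous induction with
38 rewriting rules. We use a structural recursion with six clauses.
\item Their case analysis treats languages with intersection,
languages without it, and mixed pairs, once for each kind of query. We
argue once, on the feature that is missing.
\end{enumerate}
The second change also improves the result. A separation is
\emph{strong} if one pair of finite graphs defeats all expressions of
the second language at once. Fletcher et al.\ did not obtain a strong
separation of projection from converse and diversity. Here all boolean
separations are strong.

Several ingredients come from earlier work. From \cite{fletcher} we
keep the identities of Section~\ref{sec:prelim}, the example for
diversity, the idea of making coprojections trivial (in particular by
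covering a graph with triangles), the two queries and the
disjoint-powers argument of Proposition~\ref{prop:zigzag}, and the
identity that turns a backward step into a second projection. Our
recursion follows the reduction axioms of dynamic logic \cite{hkt};
Hellings et al.\ \cite{semijoin} use a related rewriting to replace
compositions by semi-joins. Computing with a table of disjoint
relations is standard for relation algebras \cite{maddux}, and can be
seen as a special case of the bisimulations of \cite{bisim}. Realizing
such tables by sumsets in cyclic groups is also standard
\cite{comer,almmanske}. The example for projection was suggested by
homomorphism dualities for trees \cite{nt}, although it does not use
them. Later work has studied these languages on trees \cite{trees} and
under other ways of expressing boolean queries \cite{lics,framework}.
To our knowledge, the examples of Propositions \ref{prop:pi}
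and~\ref{prop:conv} are new.

Section~\ref{sec:prelim} fixes the notation, and
Section~\ref{sec:tools} collects three elementary tools.
Section~\ref{sec:power} contains the separations and the elimination
of converse. The classifications are derived in Sections
\ref{sec:path} and~\ref{sec:bool}, and Section~\ref{sec:further}
closes with two questions.

\section{Preliminaries}
\label{sec:prelim}

Fix a finite nonempty set $\Lambda$ of labels. A \emph{graph} $G$
consists of a binary relation $R(G)$, possibly infinite, for each
$R\in\Lambda$. Its \emph{nodes} are the elements that occur in these
relations; they form the set $\adom(G)$.

Expressions of the language $\N$ are formed from the labels and the
constants $\emptyset$ and $\id$ by union $\cup$ and composition
$\circ$. For a set $F\subseteq\{\di,\cv,\cap,-,\pi,\cpi\}$ of
\emph{features}, the language $\N(F)$ also allows the members of $F$.
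Here $\pi$ provides both projections $\pi_1,\pi_2$, and $\cpi$ both
coprojections $\cpi_1,\cpi_2$. An expression $e$ evaluates to a binary
relation $e(G)$ on $\adom(G)$. The constants $\id$ and $\di$ denote
equality and inequality of nodes, $\cup,\cap,-$ are the set
operations, and
\begin{align*}
X\circ Y&=\{(x,z)\mid \exists y\colon (x,y)\in X,\ (y,z)\in Y\},\\
X^{-1}&=\{(y,x)\mid (x,y)\in X\},\\
\pi_1(X)&=\{(x,x)\mid\exists y\colon (x,y)\in X\},\\
\pi_2(X)&=\pi_1(X^{-1}),\qquad \cpi_i(X)=\id-\pi_i(X).
\end{align*}
We write $e^n$ for the $n$-fold composition of $e$, with $e^0=\id$.

\begin{definition}
We write $\N(F_1)\lepath\N(F_2)$ if for each $e_1\in\N(F_1)$ there is
an $e_2\in\N(F_2)$ with $e_1(G)=e_2(G)$ for all graphs $G$. The
relation $\lebool$ is defined in the same way, with the weaker
requirement that $e_1(G)\neq\emptyset\iff e_2(G)\neq\emptyset$.
\end{definition}

The features are linked by the identities
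\begin{gather*}
\pi_1(e)=\cpi_1(\cpi_1(e))=(e\circ e^{-1})\cap\id
        =(e\circ(\id\cup\di))\cap\id,\\
\pi_2(e)=\cpi_2(\cpi_2(e))=(e^{-1}\circ e)\cap\id
        =((\id\cup\di)\circ e)\cap\id,\\
\cpi_i(e)=\id-\pi_i(e),\qquad e_1\cap e_2=e_1-(e_1-e_2).
\end{gather*}
Accordingly, let $\overline F$ be the closure of $F$ under these
rules: each of $\{\cpi\}$, $\{\cap,\cv\}$ and $\{\cap,\di\}$ yields
$\pi$; the set $\{-,\pi\}$ yields $\cpi$; and $\{-\}$ yields $\cap$.
The identities show that
\begin{equation}\label{eq:easy}
F_1\subseteq\overline{F_2}\quad\Longrightarrow\quad
\N(F_1)\lepath\N(F_2).
\end{equation}
In particular, $\N(-,\di,\cv)$ expresses all six features. A set that
contains $\cpi$, or that meets both $\{\cv,\di\}$ and $\{\cap,-\}$,
has $\pi$ in its closure. Hence
\begin{equation}\label{eq:nopi}
\pi\notin\overline F\quad\Longrightarrow\quad
F\subseteq\{\cv,\di\}\ \text{ or }\ F\subseteq\{\cap,-\}.
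\end{equation}

\section{Tools for separation}
\label{sec:tools}

All our examples use one label $R$, with any other labels interpreted
as empty. We identify such a graph with its set of edges, and consider
only such graphs in this section.

\begin{definition}
Graphs $G$ and $H$ are \emph{indistinguishable} in $\N(F)$ if every
expression of $\N(F)$ is empty on both or nonempty on both. We write
$\N(F_1)\strong\N(F_2)$ if some two finite graphs are
indistinguishable in $\N(F_2)$ but not in $\N(F_1)$.
\end{definition}

Such a strong separation refutes both $\lebool$ and $\lepath$. By
\eqref{eq:easy}, the same two graphs also witness
$\N(F_1')\strong\N(F_2')$ whenever $F_1\subseteq\overline{F_1'}$ and
$F_2'\subseteq\overline{F_2}$. We use this without further mention.

\subsection{Blocks}

Choose nonempty, pairwise disjoint relations $X_1,\dots,X_k$ on
$\adom(G)$, and likewise $Y_1,\dots,Y_k$ on $\adom(H)$. We call them
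\emph{blocks}. Write $X\sim Y$ if $X=\bigcup_{i\in I}X_i$ and
$Y=\bigcup_{i\in I}Y_i$ for the same, possibly empty, index set $I$.

\begin{lemma}\label{lem:blocks}
Let $F\subseteq\{-,\di,\cv\}$. Suppose that $R(G)\sim R(H)$,
$\id(G)\sim\id(H)$, and $X_i\circ X_j\sim Y_i\circ Y_j$ for all $i,j$.
If $\di\in F$, suppose also that $\di(G)\sim\di(H)$, and if
$\cv\in F$, that $X_i^{-1}\sim Y_i^{-1}$ for all $i$. Then
$e(G)\sim e(H)$ for all $e\in\N(F)$. In particular, $G$ and $H$ are
indistinguishable in $\N(F)$.
\end{lemma}

\begin{proof}
Use induction on $e$. As the blocks are disjoint, union and difference
can be computed on the index sets. Composition and converse distribute
over unions. Finally, a union of blocks is empty exactly when its
index set is.
\end{proof}

\subsection{Complete graphs}

Let $K_n=\{1,\dots,n\}^2$, loops included. Call the expressions of
$\N(\cv,\di,\cap)$ \emph{positive}. Their constants and operators are
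all monotone, so $G\subseteq H$ implies $e(G)\subseteq e(H)$ for
positive $e$.

\begin{lemma}\label{lem:cliques}
If $e$ is positive, then $e(K_3)$ is one of $\emptyset$, $\id$, $\di$
and $\id\cup\di$. If moreover $K_3\subseteq G\subseteq K_4$, then
$e(G)$ is empty exactly when $e(K_3)$ is.
\end{lemma}

\begin{proof}
On both $K_3$ and $K_4$ we have $R=\di\circ\di=\id\cup\di$. So
Lemma~\ref{lem:blocks} applies to these two graphs, with the symmetric
blocks $\id,\di$ and the full language $\N(-,\di,\cv)$. This gives the
first claim, and shows that $e(K_3)$ and $e(K_4)$ are both empty or
both nonempty. Now use $e(K_3)\subseteq e(G)\subseteq e(K_4)$.
\end{proof}

\subsection{Walks}

In an expression of $\N(\cv,\di)$, we can push converse down to the
labels and distribute composition over union. The result is a finite
union of \emph{words} $a_1\circ\dots\circ a_k$ with
$a_i\in\{R,R^{-1},\di\}$, where the empty word is $\id$. For
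$\N(\di)$, the letter $R^{-1}$ does not occur. In these two languages
it therefore suffices to check indistinguishability on words. A word
is nonempty on $G$ exactly when it has a \emph{walk} in $G$: a
sequence of nodes $v_0,\dots,v_k$ with $(v_{i-1},v_i)\in a_i(G)$ for
$1\leq i\leq k$.

\section{The power of the individual operators}
\label{sec:power}

We begin with the two separations that were hardest in
\cite{fletcher}, continue with the easier ones, and end with the
elimination of converse.

\subsection{Projection}

\begin{proposition}\label{prop:pi}
$\N(\pi)\strong\N(\cv,\di)$.
\end{proposition}

\begin{proof}
Let $H$ consist of the path $1\to2\to3$ and three further nodes
$s_1,s_2,s_3$, with an edge $s_i\to j$ for all distinct
$i,j\in\{1,2,3\}$. Let $G$ be $H$ with one more node $s$ and the edges
$s\to1$, $s\to2$, $s\to3$; see Figure~\ref{fig:pairs}(a).

In both graphs, every directed path of length three ends in $1,2,3$.
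Hence $t_j=\pi_2(R^j)\circ\pi_1(R^{3-j})$ evaluates to $\{(j,j)\}$ for
$j=1,2,3$, and
\[
\pi_1(R\circ t_1)\circ\pi_1(R\circ t_2)\circ\pi_1(R\circ t_3)
\]
selects the nodes with an edge to each of $1,2,3$. There is such a
node in $G$, but not in $H$.

Every walk in $H$ is a walk in $G$. Conversely, take a walk for some
word in $G$, and an occurrence of $s$ in it. We replace this occurrence
by one of $s_1,s_2,s_3$. It takes part in at most two steps of the
walk, and each step rules out at most one candidate: an $R$- or
$R^{-1}$-step between $s$ and $j$ rules out only $s_j$, and a
$\di$-step between $s$ and $v$ rules out only $v$. So a candidate
remains. Replacing the occurrences of $s$ one at a time, we obtain a
walk for the same word in $H$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,inner sep=2pt]
\foreach \i in {1,2,3}{
  \node (n\i) at (1.4*\i,0) {$\i$};
  \node (s\i) at (5.6-1.4*\i,1.2) {$s_{\i}$};}
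\node (s) at (2.8,-1) {$s$};
\draw[->] (n1)--(n2);
\draw[->] (n2)--(n3);
\foreach \i/\j in {1/2,1/3,2/1,2/3,3/1,3/2}
  \draw[->] (s\i)--(n\j);
\foreach \j in {1,2,3}
  \draw[->,dashed] (s)--(n\j);
\node at (2.8,-1.7) {(a)};
\foreach \i in {0,1,2}{
  \node (a\i) at (6.4+1.3*\i,0.7) {$a_{\i}$};
  \node (b\i) at (7.7+1.3*\i,-0.5) {$b_{\i}$};}
\foreach \i/\j in {0/1,1/2}{
  \draw[->] (a\i)--(a\j);
  \draw[->] (b\i)--(b\j);}
\draw[->,dashed] (b0)--(a2);
\node at (8.35,-1.7) {(b)};
\end{tikzpicture}
\caption{The graphs of (a) Proposition~\ref{prop:pi} and
(b) Proposition~\ref{prop:zigzag}. The solid edges form $H$, and all
edges together form $G$.}
\label{fig:pairs}
\end{figure}

\subsection{Converse in the presence of intersection}

\begin{proposition}\label{prop:conv}
$\N(\cv,\cap)\strong\N(-,\di)$. Moreover, there is a finite graph $G$
with $e(G)\neq R^{-1}(G)$ for every $e\in\N(-,\di)$.
\end{proposition}

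\begin{proof}
For $D\subseteq\Z_{13}$, put $C_D=\{(x,y)\in\Z_{13}^2\mid y-x\in D\}$.
Then $C_D\circ C_E=C_{D+E}$ and $C_D^{-1}=C_{-D}$. Writing $[a,b]$ for
an interval of integers, we partition the nonzero residues into
\[
A=[1,2]\cup[4,7]\qquad\text{and}\qquad B=\{3\}\cup[8,12].
\]
Adding intervals gives
\begin{align*}
A+A&\supseteq[2,4]\cup[5,9]\cup[8,14]=[2,14],\\
A+B&\supseteq[7,10]\cup[9,14]\cup[12,19]=[7,19],\\
B+B&\supseteq[11,15]\cup[16,24]=[11,24],
\end{align*}
so each of the three sumsets is all of $\Z_{13}$.

Take $G=C_A$ with the blocks $\id,C_A,C_B$, and $H=C_B$ with the
blocks $\id,C_B,C_A$, in this order. In both graphs, $R$ is the second
block and $\di$ is the union of the last two. Composing with the first
block changes nothing, and every other composition of two blocks is
the union of all three. By Lemma~\ref{lem:blocks}, $G$ and $H$ are
indistinguishable in $\N(-,\di)$.

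On the other hand, $A\cap(-A)=\{6,7\}$ and $B\cap(-B)=\{3,10\}$. The
set $\{6,7\}+\{6,7\}=\{12,0,1\}$ meets $A$, while
$\{3,10\}+\{3,10\}=\{6,0,7\}$ misses $B$. Therefore
\[
(R\cap R^{-1})^2\cap R
\]
is nonempty on $G$ and empty on $H$.

Finally, Lemma~\ref{lem:blocks} shows that $e(G)$ is a union of blocks
for every $e\in\N(-,\di)$. The relation $R^{-1}(G)=C_{-A}$ is not,
because $A\cap(-A)$ is neither empty nor all of $A$.
\end{proof}

\subsection{The remaining separations}

\begin{proposition}\label{prop:zigzag}
If $F_1$ is $\{\cv\}$ or $\{\pi\}$, and $F_2$ is $\{-\}$ or $\{\di\}$,
then $\N(F_1)\strong\N(F_2)$.
\end{proposition}

\begin{proof}
Let $H$ consist of two disjoint paths $a_0\to a_1\to a_2$ and
$b_0\to b_1\to b_2$, and let $G$ be $H$ with the additional edge
$b_0\to a_2$; see Figure~\ref{fig:pairs}(b). The expressions
$R^2\circ R^{-1}\circ R^2$ and $\pi_1(R^2)\circ R\circ\pi_2(R^2)$ both
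ask for an edge from a node where a path of length two starts to a
node where one ends. They are nonempty on $G$ and empty on $H$.

On each graph, $\id,R,R^2$ are nonempty and pairwise disjoint, and
$R^3$ is empty. With these three blocks, Lemma~\ref{lem:blocks} gives
indistinguishability in $\N(-)$.

A word of $\N(\di)$ has the form
$R^{n_0}\circ\di\circ R^{n_1}\circ\dots\circ\di\circ R^{n_k}$ with all
$n_i\geq0$. If some $n_i\geq3$, it is empty on both graphs. Otherwise
it has a walk in both: place the successive factors $R^{n_i}$
alternately on the $a$-path and the $b$-path.
\end{proof}

\begin{proposition}\label{prop:small}
The following separations hold:
\begin{enumerate}
\item $\N(\di)\strong\N(-,\cv)$;
\item $\N(\cap)\strong\N(\cv,\di,\cpi)$;
\item $\N(\cpi)\strong\N(\cv,\di,\cap)$;
\item $\N(-)\strong\N(\cv,\di,\cap,\cpi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a relation on the nodes of a graph \emph{total} if both its
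projections equal $\id$. The coprojections of a total relation are
empty, and those of the empty relation equal $\id$.

(1) Let $G$ consist of two loops and $H$ of one. They are
distinguished by $\di$. Lemma~\ref{lem:blocks} applies to $\N(-,\cv)$
with the single block $\id$.

(2) Let $G=K_2$ and $H=\{(1,2),(2,1)\}$. They are distinguished by
$R\cap\id$. Each of $\emptyset,\id,\di,R$ is either empty on both
graphs or total on both. Union, composition, converse and coprojection
preserve this property.

(3) Let $G=K_3\cup\{(1,4)\}$ and $H=K_3$. They are distinguished by
$\cpi_1(R)$, but by no positive expression, by
Lemma~\ref{lem:cliques}.

(4) Let $G=K_4-\{(1,4)\}$ and $H=K_3$. They are distinguished by
$R^2-R$. By Lemma~\ref{lem:cliques}, a positive expression $e$ is
either empty on both graphs or total on $K_3$. In the latter case it
is also total on $G$ by monotonicity, since $G$ contains the complete
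graphs on $\{1,2,3\}$ and on $\{2,3,4\}$. Hence $\cpi_i(e)$ equals
$\id$ on both graphs or $\emptyset$ on both. Given an expression of
$\N(\cv,\di,\cap,\cpi)$, we can thus replace its coprojections by these
constants, innermost first, without changing its value on $G$ or $H$.
The result is positive, so it does not distinguish $G$ from $H$.
\end{proof}

\subsection{Converse in the absence of intersection}

\begin{proposition}\label{prop:elim}
Let $F\subseteq\{\cv,\di,\pi,\cpi\}$ and $F'=(F-\{\cv\})\cup\{\pi\}$.
Then $\N(F)\lebool\N(F')$.
\end{proposition}

\begin{proof}
Let $e\in\N(F)$. Rewrite each subexpression $\pi_2(f)$ as
$\pi_1(f^{-1})$, and each $\cpi_2(f)$ as $\cpi_1(f^{-1})$. Then push
converse down to the labels: it is an involution that distributes over
union, reverses composition, and fixes the constants and all
projections and coprojections.

A \emph{test} is an expression of $\N(F')$ whose value is always
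contained in $\id$. By recursion on $e$, we define for every test $t$
a test $\dia{e}t$ equivalent to $\pi_1(e\circ t)$. With $a$ ranging
over the labels and the constants $\emptyset,\id,\di$, and $R$ over
the labels, put
\begin{align*}
\dia{a}t&=\pi_1(a\circ t),&
\dia{R^{-1}}t&=\pi_2(t\circ R),\\
\dia{e_1\cup e_2}t&=\dia{e_1}t\cup\dia{e_2}t,&
\dia{e_1\circ e_2}t&=\dia{e_1}(\dia{e_2}t),\\
\dia{\pi_1(e_1)}t&=(\dia{e_1}\id)\circ t,&
\dia{\cpi_1(e_1)}t&=\cpi_1(\dia{e_1}\id)\circ t.
\end{align*}
By induction, each right-hand side selects exactly the nodes from
which the bracketed expression on the left reaches a node selected by
$t$. It contains no converse, and it introduces $\di$ or $\cpi$ only
if $e$ contains that feature. So $\dia{e}\id$ belongs to $\N(F')$ and
is equivalent to $\pi_1(e)$, which is nonempty exactly when $e$ is.
\end{proof}

\section{Path queries}
\label{sec:path}

One case analysis serves both kinds of queries.

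\begin{proposition}\label{prop:missing}
If $F_1-\overline{F_2}$ contains a feature $f$ other than converse,
then $\N(F_1)\strong\N(F_2)$.
\end{proposition}

\begin{proof}
If $f$ is $\di$, then $F_2\subseteq\overline{\{-,\cv\}}$, and
Proposition~\ref{prop:small}(1) applies. If $f$ is $\cap$, then $F_2$
also lacks difference, so $F_2\subseteq\overline{\{\cv,\di,\cpi\}}$ and
part~(2) applies. If $f$ is difference, then
$F_2\subseteq\overline{\{\cv,\di,\cap,\cpi\}}$ and part~(4) applies.

Otherwise $f$ is $\pi$ or $\cpi$, so $\pi\in\overline{F_1}$. If
$\pi\notin\overline{F_2}$, then by \eqref{eq:nopi} either
Proposition~\ref{prop:pi} or Proposition~\ref{prop:zigzag} applies. If
$\pi\in\overline{F_2}$, then $f$ is $\cpi$, and $F_2$ lacks difference
because $\{-,\pi\}$ yields $\cpi$. Thus
$F_2\subseteq\overline{\{\cv,\di,\cap\}}$, and
Proposition~\ref{prop:small}(3) applies.
\end{proof}

\begin{theorem}\label{thm:path}
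For all sets of features $F_1$ and $F_2$, we have
$\N(F_1)\lepath\N(F_2)$ exactly when $F_1\subseteq\overline{F_2}$.
When the inclusion fails, it fails over finite graphs with one label.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:easy}. For necessity, let
$f\in F_1-\overline{F_2}$. If $f$ is not converse, use
Proposition~\ref{prop:missing}. If it is, then
$F_2\subseteq\overline{\{-,\di\}}$, so by Proposition~\ref{prop:conv}
there is a finite graph on which $R^{-1}$ differs from every expression
of $\N(F_2)$.
\end{proof}

\section{Boolean queries}
\label{sec:bool}

As in \cite{fletcher}, put $\widehat F=(F-\{\cv\})\cup\{\pi\}$ if
$\cv\in F$ and $\cap\notin\overline F$, and $\widehat F=F$ otherwise.

\begin{theorem}\label{thm:bool}
For all sets of features $F_1$ and $F_2$, we have
$\N(F_1)\lebool\N(F_2)$ exactly when $F_1\subseteq\overline{F_2}$ or
$\widehat{F_1}\subseteq\overline{F_2}$. In all other cases
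$\N(F_1)\strong\N(F_2)$, witnessed by two graphs with one label and at
most 13 nodes each.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:elim} gives $\N(F_1)\lebool\N(\widehat{F_1})$,
so sufficiency follows from \eqref{eq:easy}.

Suppose that neither $F_1$ nor $\widehat{F_1}$ is contained in
$\overline{F_2}$. By Proposition~\ref{prop:missing}, we may assume
that converse is the only member of $F_1-\overline{F_2}$. Then
$F_2\subseteq\overline{\{-,\di\}}$, so Proposition~\ref{prop:conv}
applies if $\cap\in\overline{F_1}$. If $\cap\notin\overline{F_1}$, then
$\widehat{F_1}=(F_1-\{\cv\})\cup\{\pi\}$, and the only member of this
set that can lie outside $\overline{F_2}$ is $\pi$. Hence
$\pi\notin\overline{F_2}$. As $F_2$ lacks converse, \eqref{eq:nopi}
gives $F_2\subseteq\{\di\}$ or $F_2\subseteq\{\cap,-\}$, and
Proposition~\ref{prop:zigzag} applies.

In every case the witnesses come from Section~\ref{sec:power}, where
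all graphs have one label and at most 13 nodes.
\end{proof}

\section{Further research}
\label{sec:further}

All our witnesses have at most seven nodes, except those of
Proposition~\ref{prop:conv}. We do not claim that 13 is optimal, and
it would be interesting to know the least bound for which
Theorem~\ref{thm:bool} holds.

The union clause in the proof of Proposition~\ref{prop:elim} copies
the test $t$, so the translation can be exponentially long. Fletcher
et al.\ \cite{fletcher} ask whether converse can be eliminated with
only polynomial growth. The present proof does not settle this.

\end{document}
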